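# Exact network-simplex pivots for manufacturing network flows in nearly quadratic bit complexity

Claude

*Autonomous unpublished manuscript*

**Abstract** Venkateshan, Mathur and Ballou (J. Comb. Optim. 15:315–341, 2008) proposed a three-step procedure for updating node potentials in the network-simplex method for manufacturing network flows. We show that the procedure fails at some pivots, and replace it by a deterministic method that is valid at every pivot. Consider a network with $n$ nodes and $J$ assemblers whose data are integers, and suppose that the data and the arc indices fit in $\lambda$ bits. After a single set-up, the method finds the exact potentials in $\tilde O((n+J^2)\lambda)$ bit operations per pivot, in the worst case. Each potential is returned as a short integer plus one of at most $J+1$ shared fractions. The best earlier bound known to us for arbitrary bases has the matrix multiplication exponent in place of 2. No method that writes these fractions in binary can have an exponent below 2. The main tool is a data structure that solves integer linear systems exactly under rank-one changes, at a cost independent of the condition number.

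**Keywords** Network flows · Manufacturing networks · Network-simplex method · Exact arithmetic · Bit complexity

## 1 Introduction

The network-simplex method owes its speed to the form of its bases. A basis is a spanning tree, so flows and node potentials are found by substitution. In networks with gains, each component of a basis has at most one cycle, and one free parameter per component suffices (Ahuja et al. 1993).

Fang and Qi (2003) introduced manufacturing networks, in which components are combined in fixed proportions. Related models were treated by Mo et al. (2005) and Lu et al. (2006). Venkateshan et al. (2008) developed data structures for the simplex method on such networks. Their Theorem 3 asserts that three passes over the basis graph restore the potentials after a pivot. Two passes propagate trial values from one end of the entering arc, and the third propagates the value found by interpolation.

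Two difficulties remain. First, one trial value need not determine the other potentials by substitution. We give a pivot with four assemblers at which the procedure fails. Secondly, potentials can be very long. With $n$ nodes, $J$ assemblers and data bounded by 3, they can occupy $\Omega(nJ)$ bits. It is therefore natural to count bit operations, and to ask whether every pivot can be performed in about the time needed, in the worst case, to write down its result.

The known methods that apply to all bases do not achieve this. In describing them we take the data to be polynomially bounded and ignore factors $n^{o(1)}$. A basis can be reduced to a forest and a working matrix of order at most $J$ (Koene 1983; Chen and Engquist 1986). Integer-preserving updates of such a matrix cost $J^3$ bit operations (Edmonds 1967; Escobedo and Moreno-Centeno 2017). Solving afresh costs $J^{2.5}$ if the matrix is sparse (Eberly et al. 2007), and $J^{\omega}$ in general (Storjohann 2005; Birmpilis et al. 2019). Here $\omega$ is the matrix multiplication exponent, for which recent preprints give $\omega\le 9/4$ (OpenAI 2026; Amanov et al. 2026).

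Dynamic matrix inversion reduces the number of field operations per pivot. For problems of order $n$, van den Brand (2021) obtained $O(n^{1.529})$, and a recent preprint on dynamic inversion has an exponent slightly below $3/2$ (arXiv:2612.46974, Corollary 8.9). For exact answers, these counts must be multiplied by the length of the numbers. Thus $n+J^{\omega}$ is the best earlier bound known to us for the potentials.

The main results of this paper are as follows. They assume integer data; $m$ is the number of arcs, and $\lambda$ bounds the length of the data and of the arc indices.

1. After one set-up, the exact potentials can be updated, in a compact form, in $\tilde O((n+J^2)\lambda)$ bit operations at every pivot. A whole iteration, with all potentials and basic flows written out, takes $\tilde O((m+nJ)\lambda)$ (Theorem 2). The bounds are deterministic and worst-case, and fast matrix multiplication is not used.
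2. For polynomially bounded data, the terms $J^2$ and $nJ$ are optimal up to logarithmic factors among methods that write the same output in binary (Theorem 3).
3. Systems in any nonsingular $J\times J$ integer matrix can be solved exactly under rank-one changes, with $\tilde O(J^2\lambda)$ bit operations per change and per $\lambda$-bit right-hand side (Theorem 1). The set-up costs $\tilde O(J^3\lambda)$, and so does the exact inverse (Corollary 1).

The closest earlier technique is due to Storjohann (2015). His outer product adjoint formula writes the inverse of a fixed integer matrix, modulo the integers, as a compact sum of rank-one matrices. It gives a randomized inversion algorithm of cost $\tilde O(J^3(\lambda+\log\kappa))$, where $\kappa$ is the condition number. Since $\log\kappa$ can be of order $J\lambda$, that bound is not cubic in general. We use his representation, maintain it deterministically as the matrix changes, and remove the dependence on $\kappa$.

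We also use the logarithmic method of Bentley and Saxe (1980), with background rebuilding as in Overmars and van Leeuwen (1981). Adding a matrix of low rank to improve conditioning is studied by Pan et al. (2010). Bounding a number of steps by the growth of a determinant is familiar from rank-revealing factorizations (Gu and Eisenstat 1996).

Section 2 gives the model. Section 3 reduces a basis to a $J\times J$ matrix. Section 4 develops the algorithm, and Sect. 5 contains the two examples. One data structure is deferred to the Appendix.

## 2 Model

We use the following notation.

- $n$ = number of nodes with a balance constraint; an additional node 0 has none
- $m$ = number of arcs, including artificial arcs
- $J$ = number of assemblers, $J\ge1$
- $e_v$ = $v$th unit vector, with $e_0=0$
- $g_j$ = constraint column of the $j$th assembly arc
- $W$ = upper bound on the absolute values of the data, $W\ge 1$
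- $\lambda=\lceil\log_2(2mW)\rceil$

In the network of Venkateshan et al. (2008) there are $P$ components. Component $p$ travels from node 0 through a node $r_p$ to its suppliers $S_k$, and then through nodes $A_jr_p$ and $B_jr_p$ at assembler $j$. One unit of flow on the *assembly arc* $(AF_j,A_j)$ consumes $a_p$ units at each node $B_jr_p$ and delivers one unit of end-product to $A_j$. Thus

$$g_j=e_{A_j}-\sum_{p=1}^{P}a_p\,e_{B_jr_p}.$$

Node $A_j$ ships to the customers $C_i$. Node $AF_j$ has no constraint, and its potential is defined as $\sum_p a_pu_{B_jr_p}$. Every other arc $(v,w)$ is *ordinary* and has column $e_w-e_v$. In this network $m=O(nJ)$.

With $N$ the matrix of all these columns, the problem is

$$\text{[MCNF]}\qquad \text{Minimize } c^\top z\quad\text{s.t.}\quad Nz=d,\quad LB\le z\le UB.$$

Our algorithm needs less structure than this. The ordinary arcs may form any graph, and the $g_j$ may be any nonzero integer vectors with pairwise disjoint supports. This allows recipes that depend on the assembler, several stages of assembly, and operations with several outputs.

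We assume that the costs, demands, finite bounds and entries of the $g_j$ are integers of absolute value at most $W$. Artificial arcs give $N$ rank $n$, so $J\le n\le m$. A feasible basis can be found by a first phase with unit costs on the artificial arcs, which is a problem of the same form.

We count bit operations on a random access machine, and write $\tilde O(x)$ for $O(x\log^{O(1)}(2x))$. The following operations cost $\tilde O(x)$ (Bernstein 2008; Brent and Zimmermann 2010):

- multiplication, division with remainder, extended gcd and integer square root on $x$-bit integers;
- reduction of one $x$-bit integer modulo each of several integers of total length $x$;
- addition of several fractions of total length $x$.

## 3 Graph-theoretic properties of bases of [MCNF]

This section puts the classical working-basis reduction (Koene 1983; Chen and Engquist 1986) into the form that we need.

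Let $\mathcal B$ be a set of $n$ arcs, identified with its matrix of columns, and suppose that $k$ of them are assembly arcs. If its ordinary arcs form a forest on the nodes $0,\dots,n$, that forest has $k+1$ trees. The $k$ trees that do not contain node 0 are called *free*.

**Definition** The *core* of $\mathcal B$ is the $J\times J$ matrix $Q$ with the following columns. Each free tree $\tau$ has a column whose $j$th entry is $\sum_{v\in\tau}g_j(v)$. Each assembly arc $j$ outside $\mathcal B$ has the unit column $e_j$.

Choose a root in each tree, taking node 0 as the root of its own tree. Define integer *offsets* $o_v$ by setting $o_v=0$ at the roots and $o_w-o_v=c_{v,w}$ on each forest arc $(v,w)$. Let $\tau(v)$ be the tree containing $v$.

**Lemma 1** *The set $\mathcal B$ is a basis if and only if its ordinary arcs form a forest and $Q$ is nonsingular. In that case:*

*(a) The node potentials are*

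$$u_v=o_v+\pi_{\tau(v)},\tag{1}$$

*where $\pi_{\tau(0)}=0$. The other $\pi_\tau$, together with the reduced costs $\rho_j$ of the nonbasic assembly arcs, solve*

$$Q\binom{\pi}{\rho}=\big(c_j-g_j^\top o\big)_{j=1}^J.\tag{2}$$

*(b) Let $\mathcal Bz=b$, and let $y$ list the flows on the assembly arcs, with zeros for those outside $\mathcal B$. Then $Q^\top y$ has entry $\sum_{v\in\tau}b_v$ for each free tree $\tau$, and zeros elsewhere.*

*Proof* A cycle of ordinary arcs gives a linear dependence, so assume that these arcs form a forest. Their potential equations hold exactly when $u$ has the form (1).

For a basic assembly arc, row $j$ of (2) is the equation $g_j^\top u=c_j$. For a nonbasic one, it defines $\rho_j=c_j-g_j^\top u$. The solutions of $\mathcal B^\top u=c_{\mathcal B}$ therefore correspond one-to-one to those of (2). This proves the criterion and (a).

For (b), add the balance equations over a free tree; the ordinary arcs cancel. The remaining equations say that $y_j=0$ outside $\mathcal B$. □

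We call (1) the *compact form* of the potentials. Once $y$ is known in (b), the flows on the forest follow by summing $b-\sum_jy_jg_j$ from the leaves to the roots.

**Lemma 2** *With a suitable ordering of the new columns, a pivot replaces at most three columns of the core.*

*Proof* The leaving arc splits at most one tree. An ordinary entering arc meets at most two trees, while an entering assembly arc removes one unit column. Every other column is unchanged and keeps its position. Both cores have $J$ columns, so the new columns fill the vacated positions. □

## 4 Network-simplex-based algorithm

The algorithm has the usual five steps.

- Step 1. Obtain a feasible basis.
- Step 2. Set up the data structures and compute the potentials.
- Step 3. List the arcs that violate the optimality conditions, and stop if there are none.
- Step 4. Take one of them as the entering arc and find a leaving arc.
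- Step 5. Update the basis, flows and potentials, and return to Step 3.

By Lemma 1, the main work is to solve systems in $Q$ and $Q^\top$. We do not store $Q^{-1}$, for which the general size bound is $O(J^3\lambda)$ bits. Instead we use the fact that a rational number is determined by its residue modulo 1 and an approximation with error below $1/2$. Sections 4.1–4.3 show how to maintain both kinds of information in nearly quadratic space and time. Section 4.4 returns to the network.

### 4.1 Solving with a positive definite matrix

In Sects. 4.1 and 4.2, $G$ denotes a symmetric positive definite $J\times J$ integer matrix. We write $X=G^{-1}$ and $D=\det G$. A *move* replaces $G$ by a positive definite matrix $G'=G+\gamma hh^\top$, where $\gamma$ is an integer and $h$ is an integer vector.

Let $\mu\ge\log_2(2J)$ be an integer such that $2^\mu$ bounds the absolute entries of every $G$, $\gamma$, $h$ and right-hand side $b$ that occurs. Its value will be fixed in Sect. 4.3. Put

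$$H=J\mu,\qquad \Lambda=\lceil\log_2J\rceil,\qquad \theta_\ell=2^{\lceil H/2^\ell\rceil}\quad(0\le\ell\le\Lambda).$$

By Hadamard's inequality, all principal minors of $G$ lie between 1 and $2^H$. Hence $DX$ is a positive definite integer matrix whose entries have absolute value at most $2^H$. The Sherman–Morrison formula describes a move:

$$w=DXh,\qquad D'=D+\gamma h^\top w,\qquad X'=X-\frac{\gamma\,ww^\top}{DD'}.\tag{3}$$

All integers in (3) have $O(H)$ bits.

A *solver* is a data structure that starts at $G=I$ and follows a sequence of moves. Its first $2^{\Lambda+6}$ moves have *level* $\Lambda$, the next $2^{\Lambda+5}$ have level $\Lambda-1$, and so on down to $2^6$ moves of level 0. It therefore makes fewer than $256J$ moves. A move of level $\ell$ is *admissible* if all diagonal entries of both $X$ and $X'$ are at most $\theta_\ell$.

Let $\varepsilon=2^{-\mu-10}J^{-2}$. A solver stores three things.

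1. The number of moves made, the integer $D$, and the diagonal of $DX$.
2. A *residue list*, which represents $X$ modulo integer matrices. It is described in the Appendix, and we use it only through Lemma 6.
3. A *rounded list*. For each move, this holds the sign of $-\gamma$ and a truncation $\tilde\xi$ of the vector $\xi=\sqrt{|\gamma|/(DD')}\,w$. For a move of level $\ell$, we keep $\lceil\log_2(3\theta_\ell/\varepsilon)\rceil$ binary places.

**Lemma 3** *Suppose that all moves made are admissible.*

*(a) The solver occupies $\tilde O(JH)$ bits. For an integer vector $b$, it computes $DXb$ exactly in $\tilde O(JH)$ bit operations.*

*(b) For a proposed move, admissible or not, the diagonal of $X'$ can be computed in $\tilde O(JH)$ bit operations without making the move.*

*(c) All the moves of level $\ell$ together cost $\tilde O(2^\ell JH)$ bit operations.*

*Proof* (a) For a move of level $\ell$, formula (3) gives

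$$\xi_i^2=|X_{ii}-X'_{ii}|\le\theta_\ell .$$

Each entry of $\tilde\xi$ is in error by at most $\varepsilon/(3\theta_\ell)$. So each entry of $\tilde\xi\tilde\xi^\top-\xi\xi^\top$ has absolute value at most $\varepsilon$. We have $X=I+\sum\pm\xi\xi^\top$, with fewer than $256J$ summands. Consequently

$$\tilde x=b+\sum\pm\tilde\xi\,(\tilde\xi^\top b)\quad\text{satisfies}\quad\|\tilde x-Xb\|_\infty\le256J\cdot\varepsilon\cdot J2^\mu=\tfrac14 .$$

Since $2^\ell<2J$, we have $\mu=O(H/2^\ell)$. Level $\ell$ thus contributes $O(2^\ell)$ vectors whose entries have $O(H/2^\ell)$ bits. They occupy $O(JH)$ bits, and their part of $\tilde x$ is computed exactly in $\tilde O(JH)$ bit operations. We form these parts separately and then add the at most $\Lambda+1$ results.

By Lemma 6, the residue list has size $\tilde O(JH)$ and yields, within the same time bound, the vector $f\in[0,1)^J$ with $Xb-f\in\mathbb Z^J$. Rounding $\tilde x-f$ to the nearest integer vector gives $Xb-f$. This determines $Xb$ and $DXb$.

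(b) Compute $w$ by (a), and apply (3) to the $J$ stored diagonal entries.

(c) Given $w$, the first and third items are updated with $O(J)$ operations on $O(H)$-bit integers. By Lemma 6, move number $t$ costs $\tilde O(2^{\nu(t)}JH)$ in the residue list, where $2^{\nu(t)}$ is the largest power of 2 dividing $t$. The number of moves preceding level $\ell$ is a multiple of $2^{\ell+7}$. The sum of $2^{\nu(t)}$ over that level is therefore

$$\sum_{t=1}^{2^{\ell+6}}2^{\nu(t)}\le(\ell+7)\,2^{\ell+6}.\qquad\square$$

### 4.2 Keeping the inverse small

A prescribed sequence of moves need not be admissible. The next lemma shows that it can be made so by adding 1 to a few diagonal entries. We write $G_1\succeq G_2$ when $G_1-G_2$ is positive semidefinite. For positive definite matrices this implies $G_2^{-1}\succeq G_1^{-1}$ and $\det G_1\ge\det G_2$.

**Lemma 4** *Suppose that a solver has made exactly the moves of the levels above $\ell$, all admissibly, and represents $G^\circ$. Let $G^*$ be positive definite, with $G^*-G^\circ$ given as a sum of at most $63\cdot2^\ell$ matrices $\gamma hh^\top$. Then, in $\tilde O(2^\ell JH)$ bit operations, the moves of level $\ell$ can be chosen and made admissibly so that the solver represents $G^*+\Delta$. Here $\Delta$ is a diagonal 0–1 matrix with fewer than $2^\ell$ ones.*

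*Proof* Initially the diagonal of $X$ is at most $\theta_\ell$, because either $G^\circ=I$ or the preceding move was admissible at level $\ell+1$. First apply all the summands with $\gamma\ge0$. They do not increase the diagonal of $X$, so these moves are admissible.

Set $\Delta=0$ and treat the negative summands in turn. For the next one, compute the diagonal of $X'$ by Lemma 3(b).

- If every entry is at most $\theta_\ell$, make the move.
- Otherwise choose $i$ with $X'_{ii}>\theta_\ell$. Make the move $G\leftarrow G+e_ie_i^\top$, add $e_ie_i^\top$ to $\Delta$, and try the same summand again.

Only negative summands remain to be applied. Hence the current matrix $G$ and the proposed matrix $G'$ always satisfy

$$G\succeq G'\succeq G^*+\Delta.\tag{4}$$

In particular $G'$ is positive definite. Every move that is actually made is admissible.

No index is chosen twice. Indeed, if $\Delta_{ii}=1$, then $G'\succeq e_ie_i^\top$. Evaluating both quadratic forms at $X'e_i$ gives $X'_{ii}\ge(X'_{ii})^2$, so $X'_{ii}\le1$.

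When $i$ is chosen, (4) gives $((G^*+\Delta)^{-1})_{ii}\ge X'_{ii}>\theta_\ell$. Adding $e_ie_i^\top$ to $\Delta$ therefore multiplies $\det(G^*+\Delta)$ by more than $\theta_\ell$. This determinant starts at 1 or more, and by (4) it never exceeds $2^H$. Since $\theta_\ell^{2^\ell}\ge2^H$, fewer than $2^\ell$ indices are chosen.

At most $64\cdot2^\ell$ moves have now been made. We complete the level with moves that have $\gamma=0$. There are $O(2^\ell)$ trials, so Lemma 3 gives the cost. □

At level 0 the lemma forces $\Delta=0$, and the solver represents $G^*$ itself.

### 4.3 Updating the core

**Theorem 1** *Let $Q_0,Q_1,\dots$ be nonsingular $J\times J$ integer matrices, presented one at a time. Suppose that each $Q_t-Q_{t-1}$ is given as a sum of at most three products $\alpha\beta^\top$ of integer vectors. Suppose also that all entries of these matrices and vectors have at most $\lambda$ bits, where $\lambda\ge\log_2(2J)$ is known in advance.*

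*There is a deterministic data structure of $\tilde O(J^2\lambda)$ bits with the following worst-case bit costs:*

- *$\tilde O(J^3\lambda)$ for the set-up;*
- *$\tilde O(J^2\lambda)$ for each change from $Q_{t-1}$ to $Q_t$;*
- *$\tilde O(J^2\lambda)$ for solving $Q_tx=b$ or $Q_t^\top x=b$ exactly, where $b$ has integer entries of at most $\lambda$ bits.*

*The solution is returned over the common denominator $(\det Q_t)^2$.*

*Proof* Put $G_t=Q_t^\top Q_t$. Since $Q_t^{-1}b=G_t^{-1}(Q_t^\top b)$, a solver for $G_t$ handles the first system. A second copy of the construction, applied to the matrices $Q_t^\top$, handles the other.

For any square matrix $Q$, with $h=Q^\top\alpha$,

$$(Q+\alpha\beta^\top)^\top(Q+\alpha\beta^\top)=Q^\top Q+(h+\beta)(h+\beta)^\top-hh^\top+(\alpha^\top\alpha-1)\beta\beta^\top .$$

So $G_t-G_{t-1}$ is a sum of at most nine matrices $\gamma hh^\top$ with $O(\lambda)$-bit data, found in $\tilde O(J^2\lambda)$ bit operations. We keep these summands for the last $2^{\Lambda+2}$ changes.

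A *level-$\ell$ solver for time $t$* is one that has just completed level $\ell$ and represents $G_t+\Delta$, with $\Delta$ as in Lemma 4. We store $\Delta$ with it. It is built by applying Lemma 4 with $G^*=G_t$, in one of two ways.

- If $\ell=\Lambda$, start a new solver at $I$. The difference $G_t-I$ has $2J$ summands: $hh^\top$ for each row $h^\top$ of $Q_t$, and $-e_ie_i^\top$ for each $i$.
- If $\ell<\Lambda$, copy a level-$(\ell+1)$ solver for a time $t'$ with $0\le t-t'\le2^{\ell+2}$. It represents some $G_{t'}+\Delta'$. The difference $G_t-G_{t'}-\Delta'$ has at most $9\cdot2^{\ell+2}+2^{\ell+1}=38\cdot2^\ell$ summands.

Every matrix met or proposed in a build is obtained from $I$ or $G_{t'}+\Delta'$ by adding $O(J)$ summands with $O(\lambda)$-bit data. We can therefore fix $\mu=O(\lambda)$ in advance, so that $H=O(J\lambda)$. A build of level $\ell$ then costs $\tilde O(2^\ell J^2\lambda)$.

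In the set-up, we build the levels $\Lambda,\dots,0$ for time 0 in that order. This costs $\tilde O(J^3\lambda)$.

Afterwards, whenever $2^\ell$ divides $t$, we start a build of level $\ell$ for time $t$. Its inputs are copied at once; for $\ell<\Lambda$ we use the newest finished solver of level $\ell+1$. The rest of its work is spread evenly over the changes $t,\dots,t+2^\ell-1$. Builds of level $\ell+1$ start every $2^{\ell+1}$ changes and last that long, so the condition $t-t'\le2^{\ell+2}$ holds.

Each level costs $\tilde O(J^2\lambda)$ per change, and keeps one finished solver and at most one unfinished solver. There are $\Lambda+1$ levels. The build of level 0 finishes during change $t$ and represents $G_t$. Lemma 3(a) now gives the cost of a solution. □

Every solver descends from $I$ through fewer than $256J$ moves. Rounding errors therefore do not accumulate, however many changes occur.

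**Corollary 1** *A nonsingular $J\times J$ integer matrix with entries of at most $\lambda\ge\log_2(2J)$ bits can be inverted exactly and deterministically in $\tilde O(J^3\lambda)$ bit operations.*

*Proof* Perform the set-up and solve for the $J$ unit vectors. □

### 4.4 Steps 2 to 5: testing for optimality, pivoting and updating node potentials

**Theorem 2** *Consider problem [MCNF] with integer data as in Sect. 2, any feasible starting basis, and any sequence of simplex pivots. After a set-up of $\tilde O((m+J^3)\lambda)$ bit operations, the following deterministic bounds hold at every pivot.*

*(a) Given the entering and leaving arcs, the exact new potentials are found in the compact form (1) in $\tilde O((n+J^2)\lambda)$ bit operations.*

*(b) Steps 3 to 5 take $\tilde O((m+nJ)\lambda)$ bit operations. This includes listing all violating arcs and writing out all potentials and basic flows exactly. It excludes any time that a pivot rule spends in choosing among the candidates.*

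*Proof* Let $b$ be the vector $d$ minus the contributions of the nonbasic arcs at their bounds. It is computed in the set-up and updated in $\tilde O(n\lambda)$ bit operations per iteration. The entries of $b$, the offsets, the entries of the core and the right-hand sides in Lemma 1 are all integers of $O(\lambda)$ bits. By Lemma 2, Theorem 1 applies to the successive cores, with $O(\lambda)$ in place of $\lambda$.

(a) One traversal of the new forest finds its trees and offsets. The $g_j$ have at most $n$ nonzero entries in total. So the new columns of $Q$ and the right-hand side of (2) are found in $\tilde O(n\lambda)$ bit operations. We update the data structure and solve (2), at cost $\tilde O(J^2\lambda)$.

(b) *Step 3.* The reduced costs of the nonbasic assembly arcs are part of the solution of (2). An ordinary arc $(v,w)$ has reduced cost

$$\sigma+\pi_{\tau(v)}-\pi_{\tau(w)},\qquad \sigma=c_{v,w}+o_v-o_w,$$

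where $\sigma$ is an integer with $|\sigma|\le R=(2n+1)W$. The sign of the reduced cost is that of the integer $\sigma+\lfloor\pi_{\tau(v)}\rfloor-\lfloor\pi_{\tau(w)}\rfloor$, unless this integer is zero. In that case the order of the two fractional parts decides.

Sort the fractional parts of the $\pi_\tau$ and record their ranks, giving equal ranks to equal values. Sort the integer parts as well. Translate the least of them to zero, and shrink to $R+1$ every gap between consecutive values that exceeds $R+1$. A difference of two integer parts is then either unchanged, or keeps its sign and still exceeds $R$ in absolute value.

This preparation costs $\tilde O(J^2\lambda)$ and preserves all the sign tests. Each test now involves only $O(\lambda)$-bit integers, so all arcs are tested in $\tilde O(m\lambda)$ bit operations.

*Step 4.* Use Lemma 1(b) and Theorem 1 to solve $\mathcal Bz=b$, and to solve the same system with the entering column as right-hand side. Recovering the forest flows and performing the ratio test take $O(n)$ operations on $O(J\lambda)$-bit integers.

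*Step 5.* Apply (a), expand (1) at every node, and solve for the new basic flows as in Step 4. Steps 4 and 5 together cost $\tilde O(nJ\lambda)$. □

On the networks of Venkateshan et al. (2008) we have $m=O(nJ)$, so the bound in (b) becomes $\tilde O(nJ\lambda)$.

## 5 Example problems

Both examples use the networks of Venkateshan et al. (2008). Shipment arcs that are not mentioned have upper bound zero and remain nonbasic. The other arcs described in Sect. 2 are called *usable*. Unless stated otherwise, a usable arc has cost zero, lower bound zero and no upper bound.

### 5.1 A pivot at which the three-step procedure fails

Take three components with $a_1=a_2=a_3=1$, four assemblers, and one customer $C$ with demand 4. Component $p$ has a supplier $S_p$ of capacity 3 and an unlimited supplier $S_{p+3}$. Assembler $j\le3$ obtains component $j$ from $S_{j+3}$ at unit cost 1, and each other component $p$ from $S_p$. Assembler 4 obtains every component $p$ from $S_p$.

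Let the basis consist of all usable arcs except $(r_2,S_2)$ and $(r_3,S_3)$, which are at capacity, and $(AF_4,A_4)$, which is at zero. The assembler outputs are $(2,1,1,0)$, and the flow is feasible. The potential equations reduce to $u_{S_1}=0$ and

$$u_C=1+u_{S_2}+u_{S_3}=1+u_{S_1}+u_{S_3}=1+u_{S_1}+u_{S_2}.\tag{5}$$

Their unique solution is $u_{S_1}=u_{S_2}=u_{S_3}=0$ and $u_C=1$.

Arc $(AF_4,A_4)$ has reduced cost $-1$ and enters. When it carries $\delta$ units, the outputs are $(2-\delta,1,1,\delta)$ and supplier $S_1$ ships $2+\delta$ units. Thus $(r_1,S_1)$ is the unique leaving arc, at $\delta=1$.

The equation $u_{S_1}=0$ is now replaced by $u_C=u_{S_1}+u_{S_2}+u_{S_3}$. Together with (5), this gives $u_{S_1}=u_{S_2}=u_{S_3}=1$ and $u_C=3$. The potential therefore rises by 2 at $A_4$, by 3 at $AF_4$, and by 1 at $S_1$. Both ends of the entering arc change potential, which is the case addressed by Theorem 3 of Venkateshan et al. (2008).

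The last pass of their procedure gives one end of the entering arc its new potential and propagates the change. A change crosses an ordinary basic arc unaltered. At an assembler it is multiplied by $a_p$, $1/a_p$ or $-a_p/a_{p'}$, and here each of these is $\pm1$. All resulting changes are therefore integer multiples of the initial change, whatever the order in which nodes are visited. The initial change must be 2 or 3, so the required change of 1 at $S_1$ is never produced.

### 5.2 A pivot with long potentials

**Theorem 3** *Let $r\ge1$, $J=3r+2$ and $n\ge6J+3$. There is a network with $n$ constrained nodes, $J$ assemblers, two components and $W=3$ that has a simplex pivot with the following properties. The new values of the potentials that change have total binary length $\Omega(nJ)$. The new values of the $\pi_\tau$ that change have total binary length $\Omega(J^2)$.*

*Proof* Let $a_1=a_2=1$. Component 1 has an unlimited supplier $F$ and suppliers $S_0,\dots,S_{r-1}$ of capacity 2. Component 2 has suppliers $F',S'_0,\dots,S'_{r-1}$ of the same kinds. Customers $C_0,\dots,C_{r-1}$ have demand 3, and $C_r$ has demand 1.

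We describe an assembler by its two suppliers and its customer. For $0\le i<r$, take the assemblers

$$(S_i,F',C_i),\qquad(F,S'_i,C_i),\qquad(S_i,S'_i,C_{i+1}).$$

Add two assemblers $(F,F',C_0)$, with unit shipping costs 2 and 1 to $C_0$. There are now $6J+3$ constrained nodes. Add $n-6J-3$ customers of demand zero, each joined to the assembler $(S_{r-1},S'_{r-1},C_r)$.

Let the basis consist of all usable arcs except the supply arcs of the $2r$ capacitated suppliers, which are at capacity, and the assembly arc of the assembler with cost 1, which is at zero. Every other assembler produces one unit, and the flow is feasible. The potential equations reduce to $u_{C_0}=2$ and

$$u_{S_i}=u_{S'_i}=u_{C_i},\qquad u_{C_{i+1}}=2u_{C_i}.$$

They have a unique solution, so this is a basis.

The idle assembly arc has reduced cost $-1$. It enters and takes over the unit made by the assembler with cost 2, whose assembly arc leaves. Now $u_{C_0}=1$, so $u_{C_i}$ changes from $2^{i+1}$ to $2^i$. Every added customer receives the new potential $2^r$.

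The new customer potentials have total length

$$\sum_{i=0}^r(i+1)+(n-6J-3)(r+1)=\Omega(nJ).$$

For $i\ge1$, the customers $C_i$ lie in distinct free trees whose arcs have cost zero. For these trees $\pi_\tau=2^i$, which gives the bound $\Omega(J^2)$. □

## 6 Conclusion

We have given an exact update of the node potentials that is valid for every basis of a manufacturing network with integer data. On the networks of Venkateshan et al. (2008) with polynomially bounded data, a whole iteration costs $\tilde O(nJ)$ bit operations after the set-up. Up to logarithmic factors, this is the worst-case cost of writing out the new potentials in binary. Theorem 1 does not use the network, so it applies equally to the basis systems of any linear program with integer data.

The results concern the bit cost of one iteration. They do not bound the number of pivots, and they do not show that $O(n)$ unit-cost arithmetic operations suffice for a pivot. The logarithmic factors have not been optimized, and the method has not been tested computationally.

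## Appendix Data structures

This appendix constructs the residue list. Congruences between rational matrices are modulo integer matrices. For a rational $J\times J$ matrix $M$, let $\Gamma(M)$ be the subgroup of $(\mathbb Q/\mathbb Z)^J$ generated by its columns. If $X$ is the inverse of an integer matrix $G$, then $\Gamma(X)=X\mathbb Z^J/\mathbb Z^J$ has order $|\det G|$.

A *term* is a product $xy^\top$ with $x\in(\mathbb Q/\mathbb Z)^J$ and $y\in\mathbb Z^J$. Its *order* $s$ is the order of $x$. We store $x$ as $v/s$, with $\gcd(s,v_1,\dots,v_J)=1$, and keep $v$ and $y$ reduced modulo $s$. This form is restored after every operation, and terms of order 1 are dropped.

The *weight* of a list of terms is $\sum_i\log_2s_i$. A list of weight $\Phi$ has at most $\Phi$ terms and occupies $O(J\Phi)$ bits. The first lemma is a Smith-form reduction, arranged so that each term is handled at its own length.

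**Lemma 5** *Let $M$ be the sum of a list of $r$ terms of weight $\Phi$. In $\tilde O(rJ\Phi)$ bit operations one can find a list of at most $r$ terms, with sum congruent to $M$, whose orders satisfy*

$$s_{i+1}\mid s_i\quad\text{for all }i,\qquad\Gamma(M)\cong\bigoplus_i\mathbb Z/s_i\mathbb Z.$$

*Proof* We use two operations. Each preserves the sum of the terms modulo integers, and neither increases the weight.

*Exchange.* Take terms $xy^\top$ and $x'y'^\top$ of orders $s$ and $s'$, and let $L=\operatorname{lcm}(s,s')$. Let $L_2$ be the largest divisor of $L$ composed of primes that have a larger exponent in $s'$ than in $s$. It is found without factoring, by modular powering, as

$$L_2=\gcd\!\Big(L,\ \big(s'/\gcd(s,s')\big)^{\lceil\log_2L\rceil}\bmod L\Big).$$

Choose $\eta$ with $\eta\equiv1\pmod{L/L_2}$ and $\eta\equiv0\pmod{L_2}$, and put $\bar\eta=1-\eta$. Replace the two terms by

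$$(\eta x+\bar\eta x')(\eta y+\bar\eta y')^\top\quad\text{and}\quad(\bar\eta x+\eta x')(\bar\eta y+\eta y')^\top .$$

The sum is preserved because $\eta\bar\eta\equiv0$ and $\eta^2+\bar\eta^2\equiv1$ modulo $L$. At each prime, the first new term receives the primary part of larger order. The new orders are thus $\operatorname{lcm}(s,s')$ and $\gcd(s,s')$. The cost is $\tilde O(J\log(ss'))$.

*Elimination.* Suppose that $s_i\mid s_k$ for all $i>k$, and write $x_i=v^{(i)}/s_i$. With $O(J)$ extended gcds and multiplications modulo $s_k$, find an integer vector $\varphi_k$ such that $\varphi_k^\top v^{(k)}\equiv1\pmod{s_k}$. For $i>k$, let $\zeta_i=\varphi_k^\top v^{(i)}\bmod s_i$. Set, simultaneously,

$$x_i\leftarrow x_i-\zeta_i\frac{s_k}{s_i}x_k=\frac{v^{(i)}-\zeta_iv^{(k)}}{s_i}\quad(i>k),\qquad y_k\leftarrow y_k+s_k\sum_{i>k}\frac{\zeta_iy_i}{s_i}.$$

The sum of the terms is preserved, and the new order of $x_i$ divides $s_i$. In $\mathbb Q/\mathbb Z$ we now have

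$$\varphi_k^\top x_k=1/s_k,\qquad\varphi_k^\top x_i=0\quad(i>k).\tag{6}$$

To perform the operation, first reduce each coordinate of $\varphi_k$ and of $v^{(k)}$ modulo all the $s_i$ together. The work on term $i$ then involves only numbers of $O(\log s_i)$ bits. Each coordinate of $y_k$ needs one sum of fractions of total length $O(\Phi)$. The total cost is $\tilde O(J\Phi)$.

A *sweep* does the following for $k=1,2,\dots$, as long as terms remain. A knock-out tournament of exchanges among the terms $k,k+1,\dots$ produces a term whose order is the least common multiple of their orders. This term is put in position $k$, and elimination is applied. The tournament has $O(\log 2r)$ rounds, each acting on disjoint pairs. A sweep therefore costs $\tilde O(rJ\Phi)$.

After stage $k$, the $x_i$ with $i>k$ are only replaced by integer combinations of one another. So (6) persists, and their orders continue to divide $s_k$. At the end, applying $\varphi_1,\varphi_2,\dots$ in turn to a relation $\sum n_ix_i=0$ shows that $s_i\mid n_i$ for all $i$. Thus the final $x_i$ are *independent*: the group they generate is the direct sum of the cyclic groups $\langle x_i\rangle$.

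We make two sweeps. The transpose of $(v/s)y^\top$ is the term $(y/s)v^\top$, so we may first sweep $M^\top$. This gives

$$M^\top\equiv\sum_i(y_i/s_i)\,(v^{(i)})^\top,$$

where the $y_i/s_i$ are independent and have orders $s_i$.

The map $b\mapsto(y_i^\top b\bmod s_i)_i$ from $\mathbb Z^J$ to $\bigoplus_i\mathbb Z/s_i\mathbb Z$ is onto. Otherwise a nontrivial character would vanish on its image, giving a nontrivial relation $\sum n_iy_i/s_i=0$. Hence each $v^{(i)}/s_i$ is congruent to $Mb$ for some integer vector $b$, and lies in $\Gamma(M)$.

Now sweep $M\equiv\sum_i(v^{(i)}/s_i)y_i^\top$. The resulting $x_i$ still lie in $\Gamma(M)$. They generate it, because every column of $M$ is an integer combination of them. They are independent and their orders form a divisibility chain, as required. □

**Lemma 6** *Let $X_0=I,X_1,\dots,X_T$, with $T\le256J$, be inverses of integer matrices whose determinants lie between 1 and $2^H$, where $H=J\mu$. Suppose that each $X_t-X_{t-1}$ is given in turn as $vy^\top/s$, with integers of $O(H)$ bits. Then one can maintain a list of terms of weight $O(H\log 2J)$ whose sum is congruent to $X_t$.*

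*Update $t$ costs $\tilde O(2^{\nu(t)}JH)$ bit operations, where $2^{\nu(t)}$ is the largest power of 2 dividing $t$. For an integer vector $b$ with $\|b\|_\infty\le2^\mu$, the list yields $X_tb$ modulo $\mathbb Z^J$ in $\tilde O(JH)$ bit operations.*

*Proof* The terms are kept in buckets $0,1,\dots,\lfloor\log_2(256J)\rfloor$, which are initially empty. At update $t$, put $\nu=\nu(t)$. Empty the buckets $0,\dots,\nu$ and apply Lemma 5 to their terms together with the new term. Put the $i$th resulting term into bucket $\min\{\lfloor\log_2i\rfloor,\nu\}$.

We claim that two properties hold for every $k$ after every update.

1. Buckets $0,\dots,k$ together contain fewer than $2^{k+2}$ terms.
2. The least common multiple of the orders in buckets $k,k+1,\dots$ is at most $2^{2H/2^k}$.

For the first property, note that buckets $0,\dots,k$ contain fewer than $2^{k+1}$ terms at the start and after each update with $\nu>k$. Fewer than $2^{k+1}$ updates occur before the next such update, and each adds at most one term.

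We prove the second property by induction on $t$. It is unaffected for $k>\nu$, so let $k\le\nu$. Let $q$ be the least common multiple of the orders in the buckets above $\nu$. By induction,

$$q\le2^{H/2^\nu}\le2^{H/2^k}.$$

Let $M$ be the sum of the terms given to Lemma 5, and let $s_1,s_2,\dots$ be the orders it returns. Multiplication by $q$ kills all other terms, so $qM\equiv qX_t$. Hence $q\Gamma(M)=q\Gamma(X_t)$, and this group has order at most $2^H$.

By Lemma 5, the same group is a direct sum of cyclic groups of orders $\bar s_i=\operatorname{lcm}(s_i,q)/q$. These orders are nonincreasing and have product at most $2^H$. Therefore $\bar s_i\le2^{H/i}$.

If fewer than $2^k$ terms are returned, the least common multiple in question is $q$. Otherwise every term placed in a bucket $k,\dots,\nu$ has order dividing $s_{2^k}$. The least common multiple is then at most

$$\operatorname{lcm}(s_{2^k},q)=q\,\bar s_{2^k}\le2^{2H/2^k}.$$

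This proves the claim.

Bucket $k$ consequently has weight at most $2^{k+2}\cdot2H/2^k=8H$, so the total weight is $O(H\log2J)$. Update $t$ applies Lemma 5 to at most $2^{\nu+2}$ terms of weight $O(H\log2J)$, which gives the stated cost.

To evaluate $X_tb$, compute $y_i^\top b\bmod s_i$ for each of the $O(J)$ terms and multiply $x_i$ by it. Then add the resulting fractions in each coordinate. This costs $\tilde O(J(H+J\mu))=\tilde O(JH)$ bit operations. □

## References

Ahuja RK, Magnanti TL, Orlin JB (1993) Network flows. Prentice-Hall, New Jersey

Amanov A, van den Berg M, Zuiddam J (2026) Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054

arXiv:2612.46974. Subquadratic time matrix multiplication data structures beyond the dual exponent, with applications. Preprint

Bentley JL, Saxe JB (1980) Decomposable searching problems I: static-to-dynamic transformation. J Algorithms 1:301–358

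Bernstein DJ (2008) Fast multiplication and its applications. In: Algorithmic number theory. Cambridge University Press, Cambridge, pp 325–384

Birmpilis S, Labahn G, Storjohann A (2019) Deterministic reduction of integer nonsingular linear system solving to matrix multiplication. In: Proceedings of ISSAC 2019, pp 58–65

Brent RP, Zimmermann P (2010) Modern computer arithmetic. Cambridge University Press, Cambridge

Chen CHJ, Engquist M (1986) A primal simplex approach to pure processing networks. Manag Sci 32:1582–1598

Eberly W, Giesbrecht M, Giorgi P, Storjohann A, Villard G (2007) Faster inversion and other black box matrix computations using efficient block projections. In: Proceedings of ISSAC 2007. arXiv:cs/0701188

Edmonds J (1967) Systems of distinct representatives and linear algebra. J Res Natl Bur Stand 71B:241–245

Escobedo AR, Moreno-Centeno E (2017) Roundoff-error-free basis updates of LU factorizations for the efficient validation of optimality certificates. SIAM J Matrix Anal Appl 38:829–853

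Fang SC, Qi L (2003) Manufacturing network flows: a generalized network flow model for manufacturing process modeling. Optim Methods Softw 18:143–165

Gu M, Eisenstat SC (1996) Efficient algorithms for computing a strong rank-revealing QR factorization. SIAM J Sci Comput 17:848–869

Koene J (1983) Minimal cost flow in processing networks, a primal approach. CWI Tract 4. Mathematisch Centrum, Amsterdam

Lu H, Yao E, Qi L (2006) Some further results on minimum distribution cost flow problems. J Comb Optim 11:351–371

Mo J, Qi L, Wei Z (2005) A network simplex algorithm for simple manufacturing network model. J Ind Manag Optim 1:251–273

OpenAI (2026) An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math

Overmars MH, van Leeuwen J (1981) Worst-case optimal insertion and deletion methods for decomposable searching problems. Inf Process Lett 12:168–173

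Pan VY, Ivolgin D, Murphy B, Rosholt RE, Tang Y, Yan X (2010) Additive preconditioning for matrix computations. Linear Algebra Appl 432:1070–1089

Storjohann A (2005) The shifted number system for fast linear algebra on integer matrices. J Complex 21:609–650

Storjohann A (2015) On the complexity of inverting integer and polynomial matrices. Comput Complex 24:777–821

van den Brand J (2021) Unifying matrix data structures: simplifying and speeding up iterative algorithms. In: Proceedings of SOSA 2021. arXiv:2010.13888

Venkateshan P, Mathur K, Ballou RH (2008) An efficient generalized network-simplex-based algorithm for manufacturing network flows. J Comb Optim 15:315–341
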